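\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,bm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\OO}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\mA}{\bm{A}}
\newcommand{\mB}{\bm{B}}
\newcommand{\mC}{\bm{C}}
\newcommand{\mE}{\bm{E}}
\newcommand{\mF}{\bm{F}}
\newcommand{\mG}{\bm{G}}
\newcommand{\mI}{\bm{I}}
\newcommand{\mP}{\bm{P}}
\newcommand{\mQ}{\bm{Q}}
\newcommand{\mT}{\bm{T}}
\newcommand{\mY}{\bm{Y}}
\newcommand{\lt}{\mathfrak{t}}
\newcommand{\IMM}{\mathrm{IMM}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{A Trichotomy for Associative Scans in the Tensor Core Unit Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Trichotomy for Scans in the TCU Model}
\institute{}
\maketitle

\begin{abstract}
We classify the operators that tensor core units (TCUs) of size $s$ can scan in depth $\OO(\log_s n)$. The classification covers all associative polynomial operators on $\R^d$ and all analytic matrix families over a connected domain, in exact arithmetic with free gather/scatter. With TCUs and elementwise $+,-,\times$, the depth is either at most $\log_s n+\OO(\sqrt{\log_s n})$ or at least $\log_2 n-\OO(1)$. With elementwise division, depth $\OO(\log_s n)$ is attainable uniformly in $s$ exactly for a class of operators that we call solvable. With $\exp$ and $\log$ as well, these take depth $\log_s n+\OO(\sqrt{\log_s n})$ and linear work. Every other operator needs depth $\Omega(\log\log\log n)$ for all $s\le n$, even with piecewise analytic instructions and unlimited work.
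\end{abstract}

\section{Introduction}\label{sec:intro}

The scan of $x_1,\dots,x_n$ under an associative operator $\otimes$ is the sequence of prefixes $x_1\otimes\dots\otimes x_t$. The primitive is useful because the operator can be chosen freely: one algorithm of depth $\OO(\log n)$ and linear work~\cite{LF} handles sums, linear recurrences, continued fractions and rotations. Zouzias and McColl~\cite{ZM} showed that matrix multiplication hardware lowers the depth for sums. In this work we ask for which other operators it does so.

In the Tensor Core Unit (TCU) model~\cite{CSV}, a product of two $s\times s$ matrices is a single operation. The algorithm \textsc{MatMulScan} of~\cite{ZM} computes prefix sums in about $2\log_s n$ rounds of such products, and its authors remark that their results carry over to every associative operator. This is true if the unit is rebuilt to apply $\otimes$. An actual tensor core, however, only multiplies matrices of numbers, helped by a vector unit that applies scalar instructions elementwise. The difference matters in sequence modelling, where a layer is often a scan and its operator is designed to suit tensor cores~\cite{DaoGu,Yang}.

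We study prefix products of matrices. An \emph{analytic family} is a real-analytic map $\mA:U\to\R^{N\times N}$ on a connected open set $U\subseteq\R^d$. For a \emph{word} $x=(x_1,\dots,x_l)\in U^l$, put $\mA[x]=\mA(x_1)\cdots\mA(x_l)$. The scan of $\mA$ receives $\mA(x_1),\dots,\mA(x_n)$ and returns all prefix products. The matrices may be singular. Every associative polynomial operator on $\R^d$ has an analytic family whose scan is the same problem, up to $\OO(1)$ rounds and linear work (Appendix~\ref{app:linear}). The following definitions and results apply to the operator through this family.

\begin{definition}\label{def:classes}
A family $\mA$ is \emph{isospectral} if $\tr\mA[x]$ depends only on the length of $x$. It is \emph{solvable} if, for some $m\ge1$, some basis of $\C^N$ and some partition into blocks, all matrices $\mA[x]$ with $x\in U^m$ are block upper triangular with diagonal blocks of rank at most one.
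\end{definition}

Isospectral families are solvable (Lemma~\ref{lem:iso}), so there are three classes. Addition and time-invariant linear recurrences are isospectral. Multiplication and the gated recurrence $h_t=a_th_{t-1}+b_t$ are solvable but not isospectral. Products of $2\times2$ matrices and continued fractions are not solvable. Our main result shows that TCUs treat these classes differently.

\begin{theorem}\label{thm:main}
Fix an analytic family $\mA$. Let $2\le s\le n$ and $k=\log_s n$. The following hold in the exact-arithmetic model defined below, with constants independent of $s$ and $n$.
\begin{enumerate}
\item[(a)] If $\mA$ is isospectral, it has a scan of depth $k+\OO(\sqrt k)$ and work $\OO(n)$ with ring instructions. Otherwise, every scan with ring instructions has depth at least $\log_2n-\OO(1)$.
\item[(b)] If $\mA$ is solvable, it has a scan of depth $k+\OO(\sqrt k)$ and work $\OO(n)$ with elementary instructions. With field instructions, it has a scan of depth $\OO(k+\log\log s)$ and work $\OO(n)$, and one of depth $\OO(k)$ and work $\OO(ns^{\varepsilon})$ for each fixed $\varepsilon>0$.
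\item[(c)] If $\mA$ is not solvable, then for any fixed finite set of piecewise analytic instructions every scan has depth $\Omega(\log\log\log n)$, whatever its work.
\end{enumerate}
\end{theorem}

In particular, with the four arithmetic operations and comparisons, depth $\OO(\log_s n)$ is attainable uniformly in $s$ if and only if the family is solvable. Adding piecewise analytic instructions does not enlarge this class. The lower bounds are unconditional. The one in (a) is tight up to a constant factor for all $s$ and $n$. We do not expect the one in (c) to be tight, and it exceeds $\log_s n$ only when $s$ grows with $n$, for example when $n\le s^{\OO(1)}$.

We end this section with the model and notation. Numbers are exact reals, and a complex number is a pair of reals. A \emph{tile operation} is either a product of two $s\times s$ matrices or one scalar instruction applied to $s^2$ tuples of operands. A round runs any number of tile operations in parallel, and the \emph{depth} is the worst-case number of rounds. As in~\cite{ZM}, gather and scatter are free. They only copy values, and their addresses may depend on the results of earlier rounds. For each $n$ and $s$, an algorithm may use finitely many precomputed constants.

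The \emph{ring instructions} are $+,-,\times$ and comparisons with output $0$ or $1$. The \emph{field instructions} add division, with $a/0:=0$. The \emph{elementary instructions} further add the complex exponential and logarithm. An instruction is \emph{piecewise analytic} if there are countably many analytic functions with open domains such that, at each argument, it agrees with one of them. This covers all of the above, and also $\max$ and rounding.

In our algorithms the left operand of every product is a constant. We count \emph{work} as $1$ per scalar instruction and $s$ per column of a right operand. Each round uses $\OO(1)$ different instructions and left operands, so work $W$ and depth $D$ pack into $\OO(W/s^2+D)$ tile operations. Matrices are written in boldface, and logarithms in bounds are binary unless a base is shown.

\section{SolvableScan: Solvable Operators in the TCU Model}\label{sec:upper}

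Algorithm~\ref{alg:scan} reduces the scan of a solvable family to a constant number of prefix sums and prefix products of numbers. It first replaces the input by triangular matrices. It then computes their prefix products one column at a time, each entry being a first-order recurrence. The first step rests on two facts, which we prove in Appendix~\ref{app:correct} together with the correctness of the algorithm.

\begin{lemma}\label{lem:iso}
If $\mA$ is isospectral, then in some basis of $\C^N$ all $\mA(x)$ are upper triangular with the same diagonal.
\end{lemma}

\begin{lemma}\label{lem:factor}
Fix a block partition. Every block upper triangular $N\times N$ matrix $\mC$ whose diagonal blocks have rank at most one can be factored as $\mC=\mP\mQ$, with $\OO(1)$ field instructions, so that the following holds. For any two such factorizations $\mP\mQ$ and $\mP'\mQ'$, the matrix $\mQ\mP'$ is upper triangular of a fixed size $K\le2N$.
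\end{lemma}

\begin{algorithm}[t]
\begin{algorithmic}[1]
\Procedure{SolvableScan}{$\mA_1,\dots,\mA_n$}\Comment{In the basis of Definition~\ref{def:classes}}
\State $\mC_t\gets$ product of the $t$-th group of $m$ inputs
\State Factor $\mC_t=\mP_t\mQ_t$ and set $\mT_t\gets\mQ_t\mP_{t+1}$\Comment{Lemma~\ref{lem:factor}}
\State $(\mY_t)\gets\Call{TriangularScan}{\mT_1,\mT_2,\dots}$, \ $\mY_0\gets\mI$
\State Output $\mP_1\mY_{t-1}\mQ_t$ as prefix $mt$, and fill in each group sequentially
\EndProcedure
\Procedure{TriangularScan}{$\mT_1,\dots,\mT_l$}
\For{$j=1,\dots,K$, and in parallel for all $i\le j$}
\State $a_t\gets(\mT_t)_{jj}$, \ $b_1\gets(\mT_1)_{ij}$, \ $b_t\gets\sum_{i\le r<j}(\mY_{t-1})_{ir}(\mT_t)_{rj}$ for $t>1$
\State $((\mY_t)_{ij})_t\gets\Call{Recurrence}{a,b}$
\EndFor
\State Return $\mY_1,\dots,\mY_l$
\EndProcedure
\Procedure{Recurrence}{$a,b$}\Comment{$h_t=a_th_{t-1}+b_t$, $h_0=0$}
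\State $f_t\gets1$ if $a_t=0$, and $f_t\gets0$ otherwise
\State $\pi\gets$ prefix products of $a+f$\label{line:prod}
\State $\sigma\gets$ prefix sums of $b/\pi$, \ $\sigma_0\gets0$, \ $c\gets$ prefix sums of $f$
\State $z[0]\gets0$, and scatter $z[c_t]\gets\sigma_{t-1}$ for all $t$ with $f_t=1$
\State Return $h_t\gets\pi_t\,(\sigma_t-z[c_t])$
\EndProcedure
\end{algorithmic}
\caption{Scan of a Solvable Family (all $t$ in parallel)}\label{alg:scan}
\end{algorithm}

For an isospectral family we call \textsc{TriangularScan} directly, in the basis of Lemma~\ref{lem:iso}. The diagonals do not depend on the input, so $\pi$, $1/\pi$ and all addresses are precomputed. Ring instructions then suffice.

\subsection{Analysis}\label{sec:analysis}

We use \textsc{MatMulScan}~\cite{ZM} in the following form: a batch of prefix sums of common length $l$ takes depth $\OO(1+\log_s l)$ and work $\OO(l)$ each. For $l\ge s$, pad to a power of $s$ and skip the columns that lie entirely in the padding. For $l<s$, use one block diagonal left operand made of $\lfloor s/l\rfloor$ lower triangular all-ones blocks. At most one column per batch is then incomplete, which does not affect our bounds. The up-sweep of \textsc{MatMulScan} alone adds $s^q$ numbers in $q$ rounds.

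\begin{lemma}\label{lem:basic}
With elementary instructions, \textsc{TriangularScan} on $l$ matrices has depth $\OO(1+\log_s l)$ and work $\OO(l)$. Ring instructions suffice if the diagonals do not depend on the input.
\end{lemma}
\begin{proof}
The numbers in Line~\ref{line:prod} are nonzero, so their prefix products are the exponentials of the prefix sums of their logarithms. The procedure thus consists of $\OO(K^2)=\OO(1)$ prefix sums and elementwise steps.\qed
\end{proof}

The constant in this depth bound grows with $K$, because each column waits for the previous one. Pipelining moves the dependence on $K$ into a lower-order term.

\begin{theorem}\label{thm:sharp}
Under either hypothesis of Lemma~\ref{lem:basic}, the prefix products of $n\ge s$ upper triangular $K\times K$ matrices can be computed in depth $k+\OO(\sqrt k)$ and work $\OO(n)$, where $k=\log_s n$ and $K$ is fixed.
\end{theorem}
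\begin{proof}
Let $q=\lceil\sqrt k\rceil$, $\beta=s^q$ and $\lambda=\lceil k/q\rceil$, so that $\lambda\le q\le\beta$. If $n\le\beta^2$, Lemma~\ref{lem:basic} gives depth $\OO(q)$. Otherwise we take four steps, padding with identity matrices where needed.
\begin{enumerate}
\item Cut the input into $n'\le2n/\beta^2$ chunks of length $\beta^2$, and scan each chunk.
\item Place the chunk products at the leaves of a $\beta$-ary tree of height $\lambda$, and compute the product at every node.
\item Compute each prefix product of the chunks separately, as a product of at most $\lambda\beta\le\beta^2$ node products.
\item Multiply these prefix products into the results of Step~1.
\end{enumerate}
By Lemma~\ref{lem:basic}, Steps 1, 3 and 4 have depth $\OO(q)$ and work $\OO(n)$.

For Step~2, call $j-i$ the \emph{gap} of the entry $(i,j)$. Consider a node with children $\mE_1,\dots,\mE_\beta$. An entry of gap $0$ is a product of $\beta$ numbers. It is either precomputed, or found in $q+\OO(1)$ rounds by counting the zero factors and adding the logarithms of the others. For an entry of gap $\gamma\ge1$, let $\mE'_b$ be $\mE_b$ with all entries of gap at least $\gamma$ set to zero. A nondecreasing path of indices from $i$ to $j$ either makes one jump of length $\gamma$ or makes only shorter jumps. Hence
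\begin{equation*}
(\mE_1\cdots\mE_\beta)_{ij}=(\mE'_1\cdots\mE'_\beta)_{ij}
+\sum_{b=1}^{\beta}\Big(\prod_{a<b}(\mE_a)_{ii}\Big)(\mE_b)_{ij}\Big(\prod_{a>b}(\mE_a)_{jj}\Big).
\end{equation*}
The first term and the bracketed products involve only gaps below $\gamma$. Lemma~\ref{lem:basic} computes them in at most $Cq$ rounds and work $\OO(\beta)$, for a constant $C$. Once these values and the $(\mE_b)_{ij}$ are known, at most $q+C$ further rounds are needed.

Let $\tau(h,\gamma)$ be the round of Step~2 by which all entries of gap at most $\gamma$ are known at height $h$. Then $\tau(0,\gamma)=0$, $\tau(h,0)\le h(q+C)$, and
\[
\tau(h,\gamma)\le\max\{\tau(h-1,\gamma),\ \tau(h-1,\gamma-1)+Cq\}+q+C .
\]
Induction gives $\tau(h,\gamma)\le h(q+C)+\gamma Cq$. Step~2 therefore has depth at most $\lambda(q+C)+KCq=k+\OO(q)$. The tree has at most $n'+\lambda$ internal nodes, so the work is $\OO(\beta(n'+\lambda))=\OO(n)$.\qed
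\end{proof}

The other steps of \textsc{SolvableScan} have constant depth and linear work. This proves the upper bound in Theorem~\ref{thm:main}(a) and the first bound in (b).

\subsection{Extend Algorithm~\ref{alg:scan} to Field Instructions}\label{sec:field}

Algorithm~\ref{alg:scan} needs $\exp$ and $\log$ only in Line~\ref{line:prod}. We now implement this line with division. The idea is to combine Kung's partial fraction formula for powers~\cite{Kung} with truncated exponential and logarithm series, as used for constant-depth circuits in~\cite{AW}.

\begin{lemma}\label{lem:division}
With field instructions, the prefix products of $l$ complex numbers can be computed in depth $\OO(1+\log_s l)$ and work $\OO(l^5)$.
\end{lemma}
\begin{proof}
For $1\le j\le l$ and $z^j\neq1$ we have
\[
\sum_{\omega^j=1}\frac{\omega}{z-\omega}=\frac{j}{z^j-1}.
\]
The case $z^j=1$ is detected by adding up the tests $z=\omega$. So $z^j$ costs $\OO(1)$ sums and elementwise steps of length $l$.

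Given $a_1,\dots,a_l$, define
\[
\phi(y)=\sum_{j=1}^{l}\frac{(-1)^{j-1}}{j}\,y^j\sum_{i=1}^l a_i^j,
\qquad
\chi(y)=\sum_{j=0}^{l}\frac{\phi(y)^j}{j!}.
\]
Then $\chi(y)\equiv\prod_i(1+a_iy)\pmod{y^{l+1}}$, so $a_1\cdots a_l$ is the coefficient of $y^l$ in $\chi$. Since $\deg\chi\le l^2$, this coefficient is a fixed linear combination of $l^2+1$ values of $\chi$. The computation has $\OO(1)$ stages. It uses $\OO(l^3)$ powers, and its other sums have total length $\OO(l^3)$. The work is thus $\OO(l^4)$. We repeat it for all $l$ prefixes in parallel.\qed
\end{proof}

For $n$ numbers we use an up-sweep and a down-sweep with group sizes $l_1,l_2,\dots$. Put $M_1=1$ and $M_{j+1}=M_jl_j$. While $M_j<n$, level $j$ applies Lemma~\ref{lem:division} to groups of $l_j$ among its $\lceil n/M_j\rceil$ numbers and passes the group products upward. The down-sweep multiplies each group by the prefix product that precedes it. Level $j$ has depth $\OO(1+\log_s l_j)$ and work $\OO(nl_j^4/M_j+l_j^5)$.

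First take $l_j=\max\{2,\lfloor M_j^{1/5}\rfloor\}$, a doubly logarithmic schedule as in~\cite{Valiant}. The work is $\sum_j\OO(nM_j^{-1/5}+M_j)=\OO(n)$, because $M_j$ at least doubles at each level. There are $\OO(1+\log\log n)$ levels and $\sum_j\log_s l_j=\OO(k)$, so the depth is $\OO(k+\log\log s)$. Next take $l_j=\max\{2,\lfloor s^{\varepsilon/5}\rfloor\}$. This gives $\OO(k)$ levels of constant depth and work $\OO(ns^\varepsilon)$. Theorem~\ref{thm:main}(b) follows.

\subsection{Discussion}\label{sec:discussion}

The sum, difference and product of two numbers are inner products of length two, and the isospectral algorithm makes no comparisons. If work is ignored, it therefore needs no vector unit. The depth bounds of Theorem~\ref{thm:main}(a) thus hold in the bare model of~\cite{ZM}. For addition, fan-in alone forces depth $\log_{2s}n$ in that model, so the leading term $\log_s n$ is optimal as $s$ grows.

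Solvability is easy to test in examples. If some $\mA(x)$ is invertible, the diagonal blocks in Definition~\ref{def:classes} must have size one. Solvability then means that the products of some fixed length are simultaneously triangularizable. If the family also contains $\mI$, the matrices $\mA(x)$ themselves must be simultaneously triangularizable. This fails for $2\times2$ matrices, for quaternions, and for the delta-rule transitions $\mI-b\,\bm{v}\bm{v}^\top$ of~\cite{Yang} with $N\ge2$. The continued fraction family $\left(\begin{smallmatrix}x&1\\1&0\end{smallmatrix}\right)$ is not solvable either: for every length $l\ge2$, the quotients $\mA[x]\mA[x']^{-1}$ include all real upper and lower unitriangular matrices. For singular matrices, solvability is weaker than triangularizability, as the family of all matrices $\bm{u}\bm{v}^\top$ shows.

Our bounds concern exact arithmetic. Dividing by prefix products and interpolating can both amplify rounding errors, and we make no claim of numerical stability.

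\section{Lower Bounds}\label{sec:lower}

Fix an algorithm of depth $D$ for given $n$ and $s$. Record one execution by its addresses, its constants, and the analytic piece used by each instruction. We call the resulting straight-line program a \emph{branch}. A branch has depth at most $D$. Each of its nodes is an inner product of length $s$ or an analytic function of $\OO(1)$ arguments, and comparisons appear as constants.

A branch defines an analytic function on an open subset of $U^n$. There are only countably many branches, so one of them is correct on a set of positive measure. A nonzero analytic function on a ball vanishes only on a null set. Hence \emph{some branch is correct on an open ball of $U^n$}. We fix such a branch for the rest of this section.

\subsection{Families That Are Not Isospectral}

We prove the lower bound in Theorem~\ref{thm:main}(a) by a degree argument in the style of~\cite{Kung}. With ring instructions, the outputs of the branch are polynomials of degree at most $2^D$ in the entries of the input matrices. By analyticity they are correct on all of $U^n$.

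Suppose that $\tr\mA[x]$ is not constant on $U^l$, and let $n\ge l$. Let $X$ be the complex Zariski closure of the set of tuples $(\mA(x_1),\dots,\mA(x_l))$. It is irreducible, because $U^l$ is connected and $\mA$ is analytic. Let $\mC$ be the product of the $l$ matrices, viewed as a function on $X$. On inputs of period $l$, the branch expresses the entries of $\mC^j$, where $j=\lfloor n/l\rfloor$, as polynomials of degree at most $2^D$ in the coordinates of $X$.

Choose an irreducible curve in $X$ on which $\tr\mC$ is not constant. The function $\tr\mC$ has a pole at some place of this curve. Let $\kappa\ge1$ bound the pole orders of the coordinates at that place. It depends only on $\mA$. After extending the valuation, some eigenvalue of $\mC$ has a pole of order at least $1$. Then some eigenvalue of $\mC^j$, and therefore some entry of $\mC^j$, has a pole of order at least $j$. So $\kappa2^D\ge j$, which gives $D\ge\log_2n-\OO(1)$.

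\subsection{The Lie Algebra of a Non-solvable Family}\label{sec:lie}

Lemma~\ref{lem:division} shows that degree is no obstacle once division is allowed. We need another argument for Theorem~\ref{thm:main}(c), and it must work inside an arbitrary small ball, where no input need be invertible. We will show that small perturbations of almost every input can imitate products in $\mathrm{SL}_2(\C)$. We use Burnside's theorem~\cite{RR}, the theorems of Lie and Levi, and basic facts on algebraic groups~\cite{Borel}. All closures are complex Zariski closures.

\begin{lemma}\label{lem:block}
If $\mA$ is not solvable, there are $m,N'\ge1$, an analytic map $\mB:\Gamma\to\C^{N'\times N'}$ on $\Gamma=U^m$, and a linear map $\rho$ with $\mB[v]=\rho(\mA[v])$ for all words $v$ over $\Gamma$, such that:
\begin{enumerate}
\item[(i)] for every $p\ge1$, the closure of the set of $\mB[v]$ with $|v|\in\{p,2p,\dots\}$ is the same irreducible variety $S$;
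\item[(ii)] $S$ spans $\C^{N'\times N'}$;
\item[(iii)] the largest rank $r$ of a value of $\mB$ is at least $2$, and $\mB[v]$ has rank $r$ for almost every $v\in\Gamma^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $V_l$ be the closure of $\{\mA[x]:x\in U^l\}$, which is irreducible. Let $S_m$ be the closure of $\bigcup_{j\ge1}V_{jm}$, which is closed under products. By Noetherianity we can choose $m$ so that $S_m$ is minimal under inclusion. Then $S_{jm}=S_m$ for all $j\ge1$.

We claim that $S_m$ is irreducible. As $Z$ ranges over its components, the sets $\overline{ZV_m}$ are irreducible subsets of $S_m$. Their union contains $S_{2m}=S_m$. Hence $Z\mapsto\overline{ZV_m}$ permutes the components. Let $e$ be the order of this permutation. A component that contains $V_{em}$ then contains every $V_{jem}$. It therefore contains $S_{em}=S_m$, which proves the claim.

Put the matrices of $S_m$ in block upper triangular form with irreducible diagonal blocks. Since $\mA$ is not solvable, some diagonal block $\rho$ has rank at least $2$ at some $\mA[x]$ with $x\in U^m$. Put $\mB(x)=\rho(\mA[x])$ and $S=\overline{\rho(S_m)}$. Then (i) holds, and (ii) is Burnside's theorem. If all products of length two had rank below $r$, then by (i) so would every element of $S$, which is false. Analyticity now gives (iii).\qed
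\end{proof}

Call all letters of a word except the first and last its \emph{inner} letters. Let $\delta(v)$ be the dimension of the complex span of the partial derivatives of $\mB[v]$ in the coordinates of the inner letters. Let $\delta\le N'^2$ be the maximum of $\delta(v)$ over all words of length at least $3$. Suppose that it is attained at length $p$. Then almost every word of length $p$ attains it.

Call a word of length at least $p$ \emph{regular} if every subword of length $2$ has a product of rank $r$ and every subword $v$ of length $p$ has $\delta(v)=\delta$. Here subwords are contiguous. The regular words of a given length form an open set of full measure.

Let $v$ be regular. Write each factor as an $N'\times r$ matrix times an $r\times N'$ matrix. The $r\times r$ matrices formed between neighbouring factors are invertible, so every subword has a product of rank $r$. Thus $\mB[v]$ has the same image $E(v)$ as its first factor and the same kernel as its last factor. A derivative in an inner letter leaves these two factors intact. It therefore has the form
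\[
\partial\mB[v]=\xi\,\mB[v]\quad\text{for a unique }\xi\in\mathrm{End}(E(v)).
\]
Let $\lt(v)$ be the complex span of these $\xi$. Its dimension is $\delta(v)\le\delta$.

Now write $v=v'uv''$ with $|u|=p$. The matrix $\mB[v']$ restricts to an isomorphism $\mG:E(u)\to E(v)$, which is the identity if $v'$ is empty. The inner letters of $u$ contribute the subspace $\mG\lt(u)\mG^{-1}$ to $\lt(v)$. This subspace already has dimension $\delta$, so
\begin{equation}\label{eq:window}
\lt(v)=\mG\,\lt(u)\,\mG^{-1}.
\end{equation}
In words, every window of length $p$ produces the same space of perturbations.

\begin{lemma}\label{lem:lie}
For almost every $u\in\Gamma^p$, the space $\lt(u)$ is a Lie algebra that contains a copy of $\mathfrak{sl}_2(\C)$.
\end{lemma}
\begin{proof}
Call a word $v$ of length at least $p$ \emph{good} if $uvu$ is regular, that is, if $uv$ and $vu$ are regular. By Fubini's theorem, for almost every $u$ the good words of each length form an open set of full measure. Fix such a $u$, and put $E=E(u)$ and $\lt=\lt(u)$. The linear map $\Phi(\bm{Z})=(\mB[u]\bm{Z})|_E$ sends $\C^{N'\times N'}$ onto $\mathrm{End}(E)$. Put $\mG_v=\Phi(\mB[v])$. Let $H$ be the algebraic group of all $\mG\in\mathrm{GL}(E)$ with $\mG\lt\mG^{-1}=\lt$.

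Let $v$ be good. Applying \eqref{eq:window} to the two copies of $u$ in $uvu$ gives $\lt=\lt(uvu)=\mG_v\lt\mG_v^{-1}$, so $\mG_v\in H$. For a derivative in a letter of $v$, the equation $\partial\mB[uvu]=\xi\mB[uvu]$ says that $\partial\mG_v=\xi\mG_v$. Hence $\xi$ lies in the Lie algebra of $H$, and $[\xi,\lt]\subseteq\lt$. These $\xi$ span $\lt$ by \eqref{eq:window}. So $\lt$ is a Lie algebra.

By Lemma~\ref{lem:block}(i), the matrices $\mB[v]$ with $v$ good are dense in $S$. The corresponding $\mG_v$ therefore form an irreducible set, which must lie in one coset of the identity component $H^0$. They span $\mathrm{End}(E)$ by Lemma~\ref{lem:block}(ii). Hence $H^0$ spans $\mathrm{End}(E)$ too, and acts irreducibly on $E$.

Suppose that $\lt$ is a solvable Lie algebra. By Lie's theorem it has a nonzero common eigenspace in $E$. There are finitely many such eigenspaces and the connected group $H^0$ permutes them, so it preserves each one. By irreducibility, $\lt$ consists of scalars. The equation $\partial\mG_v=\xi\mG_v$ then shows that the line $\C\mG_v$ is locally constant on good words. By analyticity, for each $l\ge p$ all $\mG_v$ with $v\in\Gamma^l$ lie on one line.

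Fix a good $v$ of length $p$. The word $vuvu\cdots v$ with $j$ copies of $v$ has length $(2j-1)p$ and yields $\mG_v^j\ne0$. So $\Phi$ maps every product whose length is an odd multiple of $p$ into the commutative algebra $\C[\mG_v]$. By Lemma~\ref{lem:block}(i) for $2p$, the span of these products contains $\mB[v']S$ for every $v'\in\Gamma^p$. It thus contains all products of length greater than $p$, hence $S$, hence every matrix. It follows that $\mathrm{End}(E)$ is commutative, which contradicts $\dim E=r\ge2$.

So $\lt$ is not solvable. By Levi's theorem it has a nonzero semisimple subalgebra, and this contains a copy of $\mathfrak{sl}_2(\C)$.\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(c)}

Let $\IMM_{w,g}$ be the $(1,1)$ entry of a product of $g$ matrices of size $w\times w$ whose entries are distinct variables. The \emph{product-depth} of an arithmetic circuit with unbounded fan-in is the largest number of product gates on a path. We use the following result.

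\begin{theorem}[Limaye, Srinivasan and Tavenas~\cite{LST}]\label{thm:lst}
Let $g\le(\log w)/100$. In characteristic zero, every arithmetic circuit of product-depth $\Delta$ for $\IMM_{w,g}$ has size at least $w^{g^{\exp(-\OO(\Delta))}}$.
\end{theorem}

We only need a special case. There is an absolute constant $c>0$ such that, for large $g$, for $w=2^{100g}$ and for $\Delta\le c\log\log g$, the size is at least $w^{2^{\sqrt{\log g}}}$.

Put $w=2^{100g}$ and $\Lambda=(4w)^{\log g}$, where $g$ is the largest power of two for which $m(\Lambda(p-1)+1)\le n$. Then $\log n=\Theta(g\log g)$, so $n=w^{\OO(\log g)}$. Let $\mathcal Z$ be the set of variables of $\IMM_{w,g}$. Let $J$ be the ideal of $\C[\mathcal Z]$ generated by all products $zz'$ of two variables from the same matrix, including squares. Put $R=\C[\mathcal Z]/J$. Every monomial of degree $g+1$ vanishes in $R$. So an analytic function can be evaluated at a point perturbed by elements of $R$ without constant term, by using its Taylor polynomial of degree $g$. This evaluation respects composition.

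\paragraph{Perturbing the input.}
Choose a point in the ball on which the branch is correct. Let $v$ be the word over $\Gamma$ formed by its first $\Lambda(p-1)+1$ groups of $m$ letters. For almost every choice, $v$ is regular and its first $p$ letters satisfy the conclusion of Lemma~\ref{lem:lie}. Fix such a point and a copy $\mathfrak s\subseteq\lt(v)$ of $\mathfrak{sl}_2(\C)$.

Cover $v$ by $\Lambda$ windows of length $p$, where consecutive windows share one letter. Let $\mF_0$ be the first factor of $\mB[v]$. Let $\mF_b$ be the prefix product up to the end of window $b$, and write $\mF_b=\mF_{b-1}\mC_b$, where $\mC_b$ is the product of the last $p-1$ factors of that window.

Suppose that a variable $z_b\in\mathcal Z$ and an element $\xi_b\in\mathfrak s$ are given for each $b$. By \eqref{eq:window}, there is a complex direction, supported on the inner letters of window $b$, along which $\partial\mF_b=\xi_b\mF_b$. Move the input by $z_b$ times this direction. Since $z_b^2=0$, this changes $\mC_b$ to $\tilde{\mC}_b=\mC_b+z_b\partial\mC_b$, and $\mF_{b-1}\tilde{\mC}_b=(\mI+z_b\xi_b)\mF_b$. If we do so in all windows at once, induction on $b$ shows that the perturbed product is
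\begin{equation}\label{eq:perturb}
\mF_0\tilde{\mC}_1\cdots\tilde{\mC}_\Lambda=(\mI+z_1\xi_1)\cdots(\mI+z_\Lambda\xi_\Lambda)\,\mF_\Lambda .
\end{equation}

\paragraph{Simulating $\IMM$.}
We use commutators, following Barrington~\cite{Barrington} and Ben-Or and Cleve~\cite{BC}. We claim that if $f$ is an entry of a product of $2^j$ consecutive variable matrices and $\xi\in\mathfrak s$, then $\mI+f\xi$ is a product of $(4w)^j$ factors of the form $\mI+z\xi'$, with $z\in\mathcal Z$ and $\xi'\in\mathfrak s$.

This is clear for $j=0$. For $j>0$, split the product in half to write $f=\sum_{i=1}^wf_if'_i$. Every element of $\mathfrak{sl}_2(\C)$ is a commutator, so $\xi=[\eta,\zeta]$ with $\eta,\zeta\in\mathfrak s$. Since $f_i^2=f_i'^2=0$ in $R$,
\[
(\mI+f_i\eta)(\mI+f'_i\zeta)(\mI-f_i\eta)(\mI-f'_i\zeta)=\mI+f_if'_i\,\xi .
\]
Any two of the terms $f_if'_i$ have product zero in $R$. The product of the right-hand sides over $i$ is therefore $\mI+f\xi$, which proves the claim.

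Take $j=\log g$ and any nonzero $\xi\in\mathfrak s$. We can then make \eqref{eq:perturb} equal to $\mF_\Lambda+\IMM_{w,g}\,\xi\mF_\Lambda$. Here $\xi\mF_\Lambda\neq0$, and \eqref{eq:perturb} is the image under $\rho$ of an output of the scan. So, on the perturbed input, some linear function of that output equals $\IMM_{w,g}$ plus a constant in $R$.

\paragraph{Extracting a circuit.}
Keep only the nodes of the branch on which this output depends. Add one layer that computes the entries of $\mA(x_t)$ from the perturbed $x_t$, which are affine in $\mathcal Z$. Fan-in is $\OO(s)$ and $s\le n$, so there are $n^{\OO(D+1)}$ nodes. Replace each analytic node by its Taylor polynomial of degree $g$ at its unperturbed arguments. We obtain a complex arithmetic circuit of product-depth at most $D+1$ and size $n^{\OO(D+1)}$. It computes a polynomial $\psi$ of degree at most $g^{D+1}$ that is congruent modulo $J$ to $\IMM_{w,g}$ plus a constant.

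By interpolation, the homogeneous part $\psi_g$ of degree $g$ is a linear combination of $g^{D+1}+1$ copies of $\psi$ with rescaled variables. Next we apply inclusion--exclusion over the $2^g$ ways of setting some of the variable matrices to zero. This retains exactly the monomials of $\psi_g$ that involve every matrix, that is, those with one variable from each. The result is $\IMM_{w,g}$. Neither step increases the product-depth, and the size remains $n^{\OO(D+1)}=w^{\OO((D+1)\log g)}$.

If $D+1\le c\log\log g$, this size is below $w^{2^{\sqrt{\log g}}}$ for large $n$, which contradicts Theorem~\ref{thm:lst}. Hence $D=\Omega(\log\log g)=\Omega(\log\log\log n)$.\qed

\section{Related work}

\begin{table}[t]
\centering
\begin{tabular}{@{}lllll@{}}
\toprule
\textbf{Result} & \textbf{Operators} & \textbf{Instructions} & \textbf{Depth} & \textbf{Work}\\
\midrule
\cite{LF} & all & ring & $\OO(\log n)$ & $\OO(n)$\\
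\cite{ZM} & addition & none & $\le2k$ & $\OO(n)$\\
\midrule
Thm.~\ref{thm:main}(a) & isospectral & ring & $k+\OO(\sqrt k)$ & $\OO(n)$\\
Thm.~\ref{thm:main}(a) & not isospectral & ring & $\ge\log_2n-\OO(1)$ & any\\
Thm.~\ref{thm:main}(b) & solvable & elementary & $k+\OO(\sqrt k)$ & $\OO(n)$\\
Thm.~\ref{thm:main}(b) & solvable & field & $\OO(k+\log\log s)$ & $\OO(n)$\\
Thm.~\ref{thm:main}(b) & solvable & field & $\OO(k)$ & $\OO(ns^\varepsilon)$\\
Thm.~\ref{thm:main}(c) & not solvable & piecewise analytic & $\Omega(\log\log\log n)$ & any\\
\bottomrule
\end{tabular}
\caption{Scans of analytic families, with $k=\log_s n$ and work counted as in Section~\ref{sec:intro}.}\label{tab:compare}
\end{table}

Table~\ref{tab:compare} places our bounds next to the earlier ones. Dakkak et al.~\cite{Dakkak} ran prefix sums on tensor cores, and~\cite{ZM} gave the algorithm of depth $\OO(\log_s n)$ on which all our upper bounds rely. Later work implements scans on Ascend accelerators~\cite{WGZ} and treats segmented scans in a model with a matrix unit and a vector unit~\cite{SSZ}. Chunked tensor core algorithms are known for gated recurrences~\cite{DaoGu} and for the delta rule~\cite{Yang}. These papers address particular operators, and we know of no published classification.

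Several ingredients of Section~\ref{sec:upper} are known. Solving a first-order recurrence with logarithms and two prefix sums appears in~\cite{Heinsen}. Theorem~\ref{thm:sharp} follows the idea behind the adders of Khrapchenko~\cite{Khrapchenko} and Brent~\cite{Brent}, which have depth $\log n+\OO(\sqrt{\log n})$.

Solvability is a familiar boundary for \emph{finite} monoids~\cite{Barrington,BT}. It has been used to delimit transformers~\cite{Liu} and state-space models~\cite{MPS}, where hardness is conditional on $\mathsf{TC}^0\ne\mathsf{NC}^1$. Shakerinava et al.~\cite{Shakerinava} characterize the finite groups tracked by diagonal state-space layers, and Heo et al.~\cite{Heo} relate the depth of sequence models to Lie algebras. Theorem~\ref{thm:main} is a continuous counterpart that is not tied to an architecture and allows singular matrices. It says nothing about finite monoids, whose domains are not connected, or about finite precision.

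The hardness in Theorem~\ref{thm:main}(c) comes from~\cite{LST}. Removing non-polynomial gates by power series goes back to Strassen~\cite{Strassen}, and it was used for $\exp$ and $\log$ gates in~\cite{Saha}. The step that we add is Section~\ref{sec:lie}. It shows that every family outside the reach of Algorithm~\ref{alg:scan} contains the hard problem near almost every input.

\section{Conclusion \& Future Work}

We showed that an analytic family has a TCU scan of depth $\OO(\log_s n)$, uniformly in $s$, exactly when it is isospectral (with ring instructions) or solvable (with field instructions or any larger finite piecewise analytic set).

The true depth of non-solvable scans remains open. A product of $\lfloor\log s\rfloor$ matrices expands into $s^{\OO(1)}$ monomials, so Lemma~\ref{lem:division} gives depth $\OO(\log n/\log\log s)$ for $s\ge4$ if work is ignored. This is far above our lower bound. It would also be interesting to decide whether the $\log\log s$ term in Theorem~\ref{thm:main}(b) is necessary, and which solvable scans can be made numerically stable at the same depth.

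\appendix
\section{Appendix}

\subsection{Polynomial Operators as Matrix Families}\label{app:linear}

We recall the standard linearization~\cite{Putcha}. Let $\otimes$ be an associative polynomial operator on $\R^d$, and adjoin an identity element $1$. For a function $f$ on $\R^d\sqcup\{1\}$ and $x\in\R^d$, put $(R_xf)(y)=f(y\otimes x)$. Then $R_xR_{x'}=R_{x\otimes x'}$.

Let $f_1,\dots,f_d$ be the coordinate functions, extended by $0$ at $1$. Let $V$ be the span of all $f_i$ and all $R_xf_i$. Each $R_x$ preserves $V$. The space $V$ is finite-dimensional, because its members restrict to polynomials of bounded degree on $\R^d$.

Let $\mA(x)$ be the matrix of $R_x$ on $V$. Every linear functional on $V$ is a combination of evaluations at points, so the entries of $\mA(x)$ are polynomials in $x$. Conversely, the $i$-th coordinate of $x$ equals $(R_xf_i)(1)$, which is linear in $\mA(x)$. Finally, $\mA(x)\mA(x')=\mA(x\otimes x')$. Each of the two scans therefore reduces to the other with $\OO(1)$ ring instructions per position.

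\subsection{Correctness of Algorithm~\ref{alg:scan}}\label{app:correct}

\paragraph{Proof of Lemma~\ref{lem:iso}.}
Let $\mathcal A$ be the unital complex algebra generated by the family. The set of $\bm{Z}\in\mathcal A$ with $\tr(\bm{Z}\bm{W})=0$ for all $\bm{W}\in\mathcal A$ is an ideal. All positive powers of its elements have trace zero, so its elements are nilpotent. It therefore acts as zero on every composition factor of $\C^N$. By isospectrality it contains every $\mA(x)-\mA(x')$. On each composition factor the family thus acts as a single matrix, and irreducibility forces the factor to have dimension one.\qed

\paragraph{Proof of Lemma~\ref{lem:factor}.}
Write the $j$-th diagonal block of $\mC$ as $\bm{u}_j\bm{v}_j^\top$. To find these vectors, locate the first nonzero entry of the block, and take its column and its row divided by that entry. For a zero block take zero vectors. This costs $\OO(1)$ field instructions.

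We let matrices act on row vectors $\bm{h}=(\bm{h}_1,\bm{h}_2,\dots)$, split according to the blocks. Let $\mP$ send $\bm{h}$ to $(\bm{y}_1,\eta_1,\bm{y}_2,\eta_2,\dots)$, where
\[
\bm{y}_j=\sum_{i<j}\bm{h}_i\mC_{ij},\qquad \eta_j=\bm{h}_j\bm{u}_j .
\]
Let $\mQ$ send $(\bm{y}_1,\eta_1,\bm{y}_2,\eta_2,\dots)$ to the vector with blocks $\bm{y}_j+\eta_j\bm{v}_j^\top$. Then $\mP\mQ=\mC$. Under $\mQ\mP'$, the new $\bm{y}_j$ depends only on the old $\bm{y}_i$ and $\eta_i$ with $i<j$. The new $\eta_j$ depends only on the old $\bm{y}_j$ and $\eta_j$. So $\mQ\mP'$ is upper triangular, and its size is $N$ plus the number of blocks.\qed

\paragraph{The three procedures.}
In \textsc{Recurrence}, let $e$ be the last index at most $t$ with $a_e=0$, or $e=1$ if there is none. Then $z[c_t]=\sigma_{e-1}$, and
\[
h_t=\sum_{i=e}^tb_i\prod_{j=i+1}^ta_j=\pi_t\sum_{i=e}^t\frac{b_i}{\pi_i}=\pi_t(\sigma_t-\sigma_{e-1}).
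\]
In \textsc{TriangularScan}, the recurrence solved for $(i,j)$ is entry $(i,j)$ of the equations $\mY_1=\mT_1$ and $\mY_t=\mY_{t-1}\mT_t$. Its term $b_t$ uses only columns of $\mY_{t-1}$ that were computed earlier. Finally, \textsc{SolvableScan} is correct because
\[
\mC_1\cdots\mC_t=\mP_1(\mQ_1\mP_2)\cdots(\mQ_{t-1}\mP_t)\mQ_t=\mP_1\mY_{t-1}\mQ_t .
\]
\end{document}
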